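# Convex or NP-Hard: Classifying Reception Laws for End-to-End Proportional Fairness in Slotted Aloha Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Kar showed that, on the collision channel, end-to-end proportionally fair rate control in a multi-hop Aloha network becomes convex after a change of variables. We determine exactly which other reception laws share this property. Nodes are backlogged, and routes and powers are fixed. The reception law of a link gives its decoding probability as a non-increasing function of the set of active interferers.

We give a finite eigenvalue test on such laws. If every link passes, the problem is convex in logarithmic variables, and for fixed laws a distributed algorithm attains accuracy $\varepsilon$ in a number of iterations polynomial in the network size and $1/\varepsilon$. If a law fails, then in networks built from that law and ordinary collision links, the optimal geometric mean rate is NP-hard to approximate within some constant factor, even with sessions of at most two hops.

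A deterministic law passes exactly when the interferer sets it tolerates form a matroid. Multi-antenna MMSE receivers in independent Rayleigh fading pass. So does SINR capture with independent Rayleigh interferers and an unfaded, Rician or Nakagami ($m\ge1$) signal. Under SINR capture with arbitrary unfaded gains, the problem is NP-hard.

**Categories and Subject Descriptors:** C.2.1 [Computer-Communication Networks]: Wireless communication

**General Terms:** Algorithms, Theory

**Keywords:** Cross-layer control, random access, multipacket reception, log-concavity, complexity dichotomy

## 1. INTRODUCTION

Rate control in a random access network must choose session rates and link attempt probabilities together. The feasible rates form a non-convex set, so local adjustments need not lead to a global optimum. Wang and Kar [1] found that on the collision channel this difficulty disappears after taking logarithms, and they derived distributed cross-layer algorithms from the resulting convex program.

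Their argument uses the fact that the success probability of a link is a product with one factor per interferer. Most receivers do not have this property. Interference accumulates, several packets may be decoded at once, and an antenna array can suppress some interferers. The success probability is then a sum over exponentially many sets of transmitters. This raises the question of which physical layers allow globally optimal cross-layer rate control.

We answer this question for backlogged slotted Aloha with fixed routes and powers. To each set of active interferers we attach a matrix, which records the decoding probability after at most two of them fall silent. A reception law *passes the test* if none of these matrices has more than one positive eigenvalue.

If all links pass, the problem is convex in the logarithms of the session rates and attempt probabilities, on any topology. If a law fails, adding that one law to the collision model makes the problem NP-hard, even to approximate within some constant factor. Unless P = NP, no other reformulation or algorithm can therefore give an efficient approximation scheme.

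The test can be carried out by hand for the standard models. It yields convexity for $K$-packet reception, for multi-antenna MMSE and maximal-ratio receivers in Rayleigh fading, and for Rician signals among Rayleigh interferers. It also shows that the unfaded SINR model with arbitrary gains is intractable, although it looks simpler than any of these.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the laws that pass and fail. Section 6 compares concrete reception models, and Section 7 concludes. The theorems are proved in the appendix.

## 2. RELATED WORK

For the collision channel, Kar *et al.* [2] solved the single-hop proportional fairness problem, and Wang and Kar [1] solved the end-to-end problem. Lee *et al.* [3] treated more general utilities, and Gupta and Stolyar [4] allowed asymmetric interference. Leith *et al.* [5] proved that the rate region of an 802.11 WLAN is log-convex. Baccelli and Singh [6] obtained convex fairness problems for single-antenna links in Rayleigh fading. In all these models the probability that an attempt succeeds is a product over the interferers. Our results need no product structure.

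Less is known for other receivers. Ghez *et al.* [7] analyzed Aloha with symmetric multipacket reception. For SINR capture with fixed gains, Mohsenian-Rad *et al.* [8] studied throughput and max-min fairness, and Uddin *et al.* [9] solved non-convex multi-hop formulations numerically. Chang *et al.* [10] report a concavity property for fairness in their capture model. For cumulative interference with arbitrary gains, Section 6 shows that the log success probability is concave neither in the attempt probabilities nor in their logarithms. We know of no earlier necessary and sufficient condition for convexity or tractability.

Our convexity proof borrows from the theory of log-concave polynomials of Anari *et al.* [11] and Brändén and Huh [12]. The device of adding two quadratic forms that are non-positive on a common hyperplane is from [11, Lemma 3.3]. The rank-two matroid calculation follows [11, Lemma 4.2], and the matroid case is closely related to the results on M-convex sets in [12]. The dichotomy is in the spirit of the one by Thapper and Živný [13] for finite-valued constraint problems, which concerns finite domains. Reducing MAX-CUT through gadgets with two stable states is a familiar method, used for example by Sly [14]. Our algorithm adapts the penalty method of [1].

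## 3. FORMULATION

### 3.1 System Model

We keep the network model of [1]. An undirected graph specifies which nodes hear each other, and $K_j$ is the set of neighbors of node $j$. The graph may be complete. There is a set $L$ of directed links between neighbors and a set $S$ of backlogged sessions. Session $s$ has a fixed route $L(s)$. Link $l$ carries a nonempty set $S(l)$ of sessions.

In each slot, node $i$ transmits on its outgoing link $l$ with probability $p_l$, using at most one link. Its total attempt probability $P_i$ is the sum of these $p_l$. Nodes act independently, and a transmitting node cannot receive. The *interferers* of link $(i,j)$ are the nodes in $K_j\setminus\{i\}$.

A *reception law* on interferers $1,\dots,d$ is a function $\sigma:2^{\{1,\dots,d\}}\to[0,1]$ with $\sigma(\emptyset)>0$ and $\sigma(T)\ge\sigma(T')$ whenever $T\subseteq T'$. The value $\sigma(T)$ is the probability that a listening receiver decodes the packet when $T$ is the set of active interferers. The *collision law* has $\sigma(\emptyset)=1$ and vanishes elsewhere.

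Each link $l$ has its own law $\sigma_l$. For a family $\Gamma$ of laws, a *$\Gamma$-network* is one in which each $\sigma_l$ is either a collision law or, after numbering the interferers, a member of $\Gamma$. The model of [1] is the case $\Gamma=\emptyset$.

### 3.2 Link Rate Expressions

Averaging over the active set gives the success probability

$$R_\sigma(P)=\sum_T\sigma(T)\prod_{k\in T}P_k\prod_{k\notin T}(1-P_k). \tag{1}$$

Write $R_l$ for $R_{\sigma_l}$, evaluated at the attempt probabilities of the interferers of $l$. The rate of link $l=(i,j)$ is

$$c_l(\mathbf p)=p_l\,(1-P_j)\,R_l. \tag{2}$$

The *rate region* consists of the positive vectors that are at most $(c_l(\mathbf p))_{l\in L}$ for some $\mathbf p$. It is *log-convex* if its image under the coordinatewise logarithm is convex.

### 3.3 Problem Statement

The end-to-end proportional fairness problem is

$$\begin{array}{lll}\mathbf P:&\max&\frac1{|S|}\sum_{s}\log y_s\\ &\text{s.t.}&\sum_{s\in S(l)}y_s\le c_l(\mathbf p)\quad\text{for all } l,\\ &&\mathbf p\ge0,\quad \mathbf y\ge0,\quad P_i\le1\quad\text{for all } i.\end{array} \tag{3}$$

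Its optimal value $U^*$ is the logarithm of the best geometric mean session rate. An additive error $\varepsilon$ in $U^*$ is a factor $e^\varepsilon$ in that mean.

## 4. THE CONVEX CASE

### 4.1 Equivalent Convex Formulation

For $T\subseteq\{1,\dots,d\}$, define the symmetric matrix

$$A_T=\big(\sigma(T\setminus\{j,k\})\big)_{j,k=0,1,\dots,d}. \tag{4}$$

The index $0$ removes nobody. The law $\sigma$ **passes the test** if every $A_T$ has at most one positive eigenvalue, counted with multiplicity. Otherwise it **fails**.

**THEOREM 1.** *For a reception law $\sigma$, the following are equivalent.*

*(a) $\sigma$ passes the test.*

*(b) $f_\sigma(\zeta)=\log R_\sigma(e^{\zeta_1},\dots,e^{\zeta_d})$ is concave on $(-\infty,0)^d$.*

*(c) Every $\{\sigma\}$-network has a log-convex rate region.*

*Moreover, if every link of a network passes, then its rate region is log-convex, and $\mathbf P$ is a convex program in $\xi_l=\log p_l$ and $z_s=\log y_s$.*

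In these variables the capacity constraints read

$$g_l(\xi,z):=\log\sum_{s\in S(l)}e^{z_s}-\log c_l(e^\xi)\le0. \tag{5}$$

When all links pass, every local optimum of finite utility is therefore global. The same constraints give convex programs for $\alpha$-fairness with $\alpha\ge1$ and for maximizing the minimum rate.

In [1], only the session rates are transformed. That does not suffice here. A receiver that tolerates either of two interferers, but not both, has $R=1-P_1P_2$. Its logarithm is concave in $\log P$ but not in $P$.

### 4.2 Distributed Algorithm

Let $n_l=|S(l)|$, let $H=\sum_ln_l$ be the total number of hops, and let $\sigma_0=\min_l\sigma_l(\emptyset)$. The effect of node $k$ on link $m$ is measured by

$$h_{m,k}=\begin{cases}P_k/(1-P_k)&\text{if $k$ is the receiver of $m$},\\ R_m^k/R_m-1&\text{if $k$ is an interferer of $m$},\\0&\text{otherwise,}\end{cases} \tag{6}$$

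where $R_m^k$ is the success probability given that $k$ is silent. For a step size $\gamma$ and a margin $\delta$, the algorithm is as follows.

1. Start from $p_l=1/(2H)$ and $y_s=\sigma_0/(4H^2)$.
2. Each link sets $\lambda_l=n_l$ if $g_l>0$, and $\lambda_l=0$ otherwise.
3. Each session $s$ and each link $l$, with transmitter $k$, simultaneously update
$$z_s\leftarrow z_s+\gamma\Big(1-\sum_{l\in L(s)}\frac{\lambda_le^{z_s}}{\sum_{r\in S(l)}e^{z_r}}\Big),\qquad \xi_l\leftarrow\xi_l+\gamma\Big(\lambda_l-\frac{p_l}{P_k}\sum_m\lambda_mh_{m,k}\Big). \tag{7}$$
4. Each node $k$ projects its own variables $\xi_l$ onto the convex set $\{P_k\le1-\delta\}$.
5. After $n$ rounds of Steps 2–4, replace each variable by the average of its values at the start of those rounds. Output $p_l=e^{\xi_l}$ and
$$y_s=\exp\Big(z_s-\sum_{l\in L(s)}\max\{0,g_l(\xi,z)\}\Big). \tag{8}$$

A session needs information only from its route. A node needs information only from its own links and those it affects.

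### 4.3 Convergence Analysis

**THEOREM 2.** *Suppose every link passes the test. Let $0<\varepsilon\le1$, $\delta=\varepsilon/4$ and $\gamma=\varepsilon^3/(64H^3)$. If*

$$n\ge256\,H^6\,\varepsilon^{-4}\log^2(8H^2/\sigma_0),$$

*then the output is feasible for $\mathbf P$ and has value at least $U^*-\varepsilon$.*

The bound depends on the laws only through $\sigma_0$. We have not tried to optimize its exponents.

## 5. THE HARD CASE

### 5.1 Hardness and the Dichotomy

Theorem 1 leaves open whether a failing law could be handled by some other method. The next theorem rules this out.

**THEOREM 3.** *Let $\sigma$ fail the test. There is an $\varepsilon>0$, depending only on $\sigma$, such that estimating $U^*$ within $\varepsilon$ is NP-hard for $\{\sigma\}$-networks. This holds even if every session has at most two hops and every node has at most one incoming and one outgoing link.*

The proof uses the failure of concavity to build a small subnetwork with two optimal operating points. Two-hop sessions then reward neighboring subnetworks for choosing different points, which encodes a maximum cut.

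Together, Theorems 2 and 3 give our main result.

**THEOREM 4.** *Let $\Gamma$ be a finite family of rational-valued reception laws.*

*(a) If every member of $\Gamma$ passes, then for $\Gamma$-networks a feasible point of value at least $U^*-\varepsilon$ can be found in time polynomial in the network size and $1/\varepsilon$.*

*(b) Otherwise, this task is NP-hard for some fixed $\varepsilon>0$.*

### 5.2 The Role of Multi-Hop Sessions

Unless P = NP, two hops cannot be reduced to one in Theorem 3. Take $d=2$, $\sigma(\emptyset)=1$, and $\sigma(T)=1/2$ for $T\ne\emptyset$. This law fails, by Theorem 5(b) below.

With single-hop sessions, each node should split $P_i$ among its links in proportion to $n_l$. The objective is then a sum of one-variable terms and of terms $\log(1+(1-P_j)(1-P_k))$, which are strictly supermodular. By stationarity and (11), each transmitter has $P_i\ge1/(|S|+1)$ at an optimum. Rounding each $P_i$ down to a positive integer power of $1-\delta$ costs at most a factor $1-\delta$ in every rate. What remains is supermodular maximization on a product of chains of polynomial length, which takes polynomial time [16, Chapter 49].

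## 6. COMPARISON OF RECEPTION MODELS

Below, $\theta>0$ is the SINR threshold and $N_0>0$ is the noise power.

**THEOREM 5.**

*(a) A law with values in $\{0,1\}$ passes if and only if the sets $T$ with $\sigma(T)=1$ are the independent sets of a matroid.*

*(b) A symmetric law $\sigma(T)=q_{|T|}$ passes if and only if*

$$n\,q_{n-1}^2\ge q_n\big(q_{n-1}+(n-1)q_{n-2}\big)\qquad(2\le n\le d). \tag{9}$$

*In particular, it passes if $q_{n-1}^2\ge q_nq_{n-2}$ for all such $n$.*

*(c) Let $\sigma(T)=\Pr\{Y\ge\theta(N_0+\sum_{k\in T}I_k)\}$, where $Y,I_1,\dots,I_d$ are independent and the $I_k$ are exponential with arbitrary means. If $x\mapsto\Pr\{Y\ge x\}$ is log-concave and $\Pr\{Y>\theta N_0\}>0$, then $\sigma$ passes.*

*(d) The threshold law of an $M$-antenna linear MMSE receiver passes, for every $M$ and arbitrary mean received powers. Here transmitters have one antenna, and the channels are known to the receiver and are Rayleigh, independent across transmitters and i.i.d. across antennas.*

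Part (c) covers an unfaded signal. It also covers Nakagami signals with $m\ge1$ and Rician signals, whose powers have log-concave densities (see [18] for the latter). It applies to maximal-ratio combining in the setting of (d) as well. The combined signal power is then gamma distributed, and the projected interference powers are independent exponentials, independent of the signal.

**COROLLARY 6.** *Fix $\theta$ and $N_0$. Suppose a listening receiver $j$ decodes $i$ exactly when $G_{ij}\ge\theta(N_0+\sum_{k\in T}G_{kj})$, where the symmetric non-negative gains $G$ are part of the input. Then estimating $U^*$ within some fixed $\varepsilon>0$ is NP-hard.*

The obstruction is a receiver that tolerates one strong interferer, or two weak ones, but not the strong one together with a weak one. Such a law is not a matroid. Since $\log R$ is non-increasing, concavity in $P$ would imply concavity in $\log P$, so it has neither property.

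**Table 1: Outcome of the test.**

| Reception model | Outcome |
|---|---|
| Collision channel | Passes (convexity known [1]) |
| Single antenna, Rayleigh fading | Passes (convexity known [6]) |
| $K$-packet reception: $q_n=1$ for $n<K$, else $0$ | Passes |
| Unfaded, Rician or Nakagami ($m\ge1$) signal, Rayleigh interferers | Passes |
| MMSE or maximal-ratio combining, Rayleigh fading | Passes |
| Random capture: $q_0=1$, $q_n=\rho/(n+1)$ for $n\ge1$, with $\rho\in[0,1]$, $d\ge2$ | Passes exactly for $\rho\in\{0,1\}$ |
| SINR capture with unfaded gains | Fails for some gains |

For random capture, (9) at $n=2$ reads $\rho^2\ge\rho$, and it holds with equality for $n\ge3$.

## 7. CONCLUSIONS

For backlogged slotted Aloha with fixed routes and powers, one eigenvalue test decides whether adding a reception law to the collision model leaves end-to-end proportional fairness convex or makes it NP-hard. The convexity found by Wang and Kar extends to standard multipacket, multi-antenna and fading models that have no product structure.

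Corollary 6 uses freely chosen gains. We have not shown hardness for gains generated by path loss in the plane. We have also not classified the joint optimization of powers and attempt probabilities.

# APPENDIX

## A. PROOF OF THEOREM 1

Write $R=R_\sigma$. Let $R^{jk}(P)$ be the value of $R$ after setting $P_j=P_k=0$, where the index $0$ changes nothing. Put $R^k=R^{0k}=R^{kk}$ and

$$A(P)=\big(R^{jk}(P)\big)_{j,k=0,\dots,d}.$$

The entries of $A(P)$ are non-negative, and they are affine and non-increasing in each $P_k$. At the indicator vector of $T$, the matrix equals $A_T$.

With $P_k=e^{\zeta_k}$, we have $\partial R/\partial\zeta_k=R-R^k$ and $\partial R^k/\partial\zeta_j=R^k-R^{jk}$. On $(0,1)^d$, where $R>0$, it follows that

$$\frac{\partial f_\sigma}{\partial\zeta_k}=1-\frac{R^k}{R},\qquad\frac{\partial^2f_\sigma}{\partial\zeta_j\partial\zeta_k}=\frac{RR^{jk}-R^jR^k}{R^2}. \tag{10}$$

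Also $(1-P_k)R^k\le R\le R^k$, so

$$0\le\frac{R^k}{R}-1\le\frac{P_k}{1-P_k}. \tag{11}$$

**Lemma 1.** *Let $A$ be symmetric with at most one positive eigenvalue. Suppose $b^\top Ab\ge0$ and $Ab\ne0$.*

*(i) If $x^\top Ab=0$, then $x^\top Ax\le0$.*

*(ii) If $c^\top Ab=0$ and $c^\top Ac=0$, then $Ac$ is a multiple of $Ab$.*

PROOF. We use a standard fact: if a quadratic form is non-positive on a subspace and vanishes at a vector of that subspace, then this vector is orthogonal, for the form, to the whole subspace.

For (i), suppose $x^\top Ax>0$. The form is non-positive on $V=\{v:v^\top Ax=0\}$, since otherwise it would be positive definite on a plane. As $b\in V$, we get $b^\top Ab=0$. Thus $Ab$ is orthogonal to $V$ and to $x$, which together span the space. This contradicts $Ab\ne0$.

For (ii), apply the fact to $c$ and the hyperplane in (i). □

**Lemma 2.** *If $\sigma$ passes, then $A(P)$ has at most one positive eigenvalue for every $P\in[0,1]^d$.*

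PROOF. We use induction on the number of coordinates of $P$ in $(0,1)$. If there are none, the claim is the hypothesis.

Otherwise let $P_k\in(0,1)$. Let $A^{(0)}$ and $A^{(1)}$ be the matrices obtained by setting $P_k$ to $0$ and to $1$. Each has at most one positive eigenvalue, and

$$A(P)=(1-P_k)A^{(0)}+P_kA^{(1)}.$$

We may assume $A^{(1)}\ne0$. It suffices to find an index $i$ for which the $i$th columns of $A^{(0)}$ and $A^{(1)}$ are nonzero and proportional. Lemma 1(i), with $b$ the unit vector $e_i$, then makes both forms non-positive on the same hyperplane. Hence $A(P)$ is non-positive there too.

The $k$th columns are equal, because $R^{jk}$ does not depend on $P_k$. If this common column is nonzero, take $i=k$.

Suppose it is zero. Then column $0$ of $A^{(1)}$ is also zero, since $R^j\le R^{jk}$. Choose $i$ so that column $i$ of $A^{(1)}$ is nonzero. Necessarily $i\notin\{0,k\}$.

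Let $B$ be the matrix obtained by setting $P_k=1$ and $P_i=0$. By induction it has at most one positive eigenvalue. Its columns satisfy

$$Be_0=A^{(1)}e_i,\qquad Be_k=A^{(0)}e_i.$$

Furthermore $B_{00}=A^{(1)}_{0i}=0$ and $B_{0k}=B_{kk}=R^{ik}(P)=0$. By Lemma 1(ii), $Be_k$ is a multiple of $Be_0$. It is nonzero because it dominates $Be_0$ entrywise. So $i$ has the required property. □

*Equivalence of (a) and (b).* By (10), the Hessian of $f_\sigma$ is $1/R$ times the Schur complement of the positive entry $A(P)_{00}=R$. It is therefore negative semidefinite exactly when $A(P)$ has at most one positive eigenvalue. Lemma 2 gives (a) ⇒ (b). The converse follows by letting $P$ tend to each corner of the cube, since eigenvalues are continuous.

*The final assertion, and (a) ⇒ (c).* Suppose every link passes. Discard interferers that have no outgoing link. This preserves the test, because the new matrices are principal submatrices of old ones.

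Each remaining $\log P_k$ is a log-sum-exp of coordinates of $\xi$, and so is convex. Since $f_{\sigma_l}$ is concave and non-increasing, $\log R_l$ is concave in $\xi$. So is $\log(1-P_j)$. By continuity these statements extend to the closed domain $P\le1$, allowing the value $-\infty$.

Thus $\log c_l(e^\xi)$ is concave, and the constraints (5) and $P_i\le1$ are convex. The logarithm of the rate region is a projection of the convex set $\{(v,\xi):v_l\le\log c_l(e^\xi)\text{ for all }l\}$. Collision laws satisfy (b) and hence pass, so (a) implies (c).

*(c) ⇒ (b).* Give each of $d$ nodes a link to a private receiver that hears nobody else. Add one more link, with new endpoints and law $\sigma$, whose interferers are these $d$ nodes. By monotonicity the rate region is

$$\{x>0:\ x_1,\dots,x_d\le1,\ \ x_0\le R(x_1,\dots,x_d)\}.$$

Its logarithm is the hypograph of $f_\sigma$. □

## B. PROOF OF THEOREM 2

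Write $w=(\xi,z)$ and

$$V(w)=\sum_sz_s-\sum_ln_l\max\{0,g_l(w)\}.$$

By Theorem 1, $V$ is concave on the closed convex set $\Omega=\{w:P_i\le1-\delta\text{ for all }i\}$.

At any $w\in\Omega$ the rates (8) are feasible, because

$$\sum_{s\in S(l)}y_s\le e^{-g_l}\sum_{s\in S(l)}e^{z_s}=c_l.$$

They also satisfy $\sum_s\log y_s=V(w)$. So we need only bound $V$ at the averaged iterate $\bar w$.

By (10), the direction in (7) is a supergradient of $V$. By (11), each of its at most $2H$ coordinates has absolute value at most $H/\delta$. Its squared norm is therefore at most $C^2=32H^3/\varepsilon^2$.

At the starting point, the attempt probabilities sum to at most $1/2$. Hence $c_l\ge\sigma_0/(4H)$, the point is feasible, and $U^*\ge-\log(4H^2/\sigma_0)$.

Multiply an optimal pair $(\mathbf p,\mathbf y)$ by $1-\delta$, and let $w^*\in\Omega$ be its logarithm. The scaled pair is feasible by monotonicity, so

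$$V(w^*)=|S|\big(U^*+\log(1-\delta)\big)\ge|S|(U^*-\varepsilon/2).$$

Put $B=\log(8H^2/\sigma_0)$. The coordinates $z_s^*$ are non-positive and sum to at least $-|S|B$. Also $z_s^*\le\xi_l^*\le0$ for $l\in L(s)$. All coordinates of $w^*$, and of the starting point, thus lie in $[-HB,0]$. The squared distance between the two points is at most $D^2=2H^3B^2$.

Projection does not increase the distance to $w^*$, so the iterates satisfy

$$\|w^{(t+1)}-w^*\|^2\le\|w^{(t)}-w^*\|^2-2\gamma\big(V(w^*)-V(w^{(t)})\big)+\gamma^2C^2. \tag{12}$$

Summing over $t<n$ and using concavity gives

$$V(w^*)-V(\bar w)\le\frac{D^2}{2n\gamma}+\frac{\gamma C^2}{2}\le\frac\varepsilon4+\frac\varepsilon4.$$

Therefore $V(\bar w)\ge|S|(U^*-\varepsilon)$. □

## C. PROOFS OF THEOREMS 3 AND 4

Fix a failing law $\sigma$ on $d$ interferers, and write $R=R_\sigma$.

### C.1 Building Blocks

Suppose $n$ sessions share a route of bottleneck rate $c$, and no other session uses its links. Their best total utility is $n\log c-n\log n$. Omitting the term $-n\log n$, we have three building blocks.

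- A **variable node** transmits with probability $x$ to a private silent receiver that hears nobody else. With $n$ sessions, this link contributes $n\log x$.
- A **probe** is a link with new endpoints whose receiver also hears some variable nodes. Its transmitter affects no other link, so it should always transmit. With law $\sigma$, the probe contributes $n\log R(x_1,\dots,x_d)$. With the collision law and one variable node, it contributes $n\log(1-x)$.
- A **coupler** is a route $u\to v\to w$ of two collision links on new nodes. The relay $v$ also hears two variable nodes, with probabilities $P$ and $Q$.

In a coupler, $u$ should always transmit. The bottleneck rate is then $\min\{(1-P_v)(1-P)(1-Q),\,P_v\}$. Optimizing over $P_v$ gives the contribution $n\psi(P,Q)$, where

$$\psi(P,Q)=\chi\big(\log(1-P)+\log(1-Q)\big),\qquad\chi(t)=t-\log(1+e^t). \tag{13}$$

The function $\chi$ is negative and strictly concave. Variable nodes never receive, so the blocks interact in no other way.

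### C.2 A Subnetwork with Two Optima

**Lemma 3.** *There are $a\in(0,\infty)^d$ and $b>0$ such that*

$$F(x)=\log R(x)+\sum_k\big(a_k\log x_k+b\log(1-x_k)\big)$$

*has at least two global maximizers in $(0,1)^d$.*

PROOF. By Theorem 1, $f_\sigma$ is not concave. Fix $b>0$ so small that

$$F_0(\zeta)=f_\sigma(\zeta)+b\sum_k\log(1-e^{\zeta_k})$$

is still not concave. For every $a>0$, $F$ tends to $-\infty$ at the boundary of the cube, so it has a maximizer. Suppose that for every $a$ this maximizer $\tau(a)$ is unique.

Put $\omega(t)=t/(1-t)$. Stationarity, (10) and (11) give

$$b\,\omega(\tau_k(a))\le a_k\le(1+b)\,\omega(\tau_k(a)). \tag{14}$$

So $\tau$ maps compact sets into compact subsets of $(0,1)^d$. Its graph is closed, and hence it is continuous.

Fix $x\in(0,1)^d$ and consider the box

$$\prod_k\big[\,b\,\omega(x_k),\ (1+b)\,\omega(x_k)\,\big].$$

By (14), $\tau_k\le x_k$ on the lower $k$th face and $\tau_k\ge x_k$ on the upper one. The Poincaré–Miranda theorem gives an $a$ in the box with $\tau(a)=x$.

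Thus every $\zeta$ maximizes $F_0(\zeta)+a\cdot\zeta$ for some $a$. In other words, $F_0$ has an affine majorant touching it at each point. This makes $F_0$ concave, a contradiction. □

Fix such an $F$, with maximum $F^*$ and compact set of maximizers $\mathcal M$. Renumber the coordinates so that $x_1$ is not constant on $\mathcal M$. Let $x^-,x^+\in\mathcal M$ have the least and greatest first coordinates, denoted $P_-<P_+$.

### C.3 Rewarding Disagreement

Define

$$r(P)=\alpha\log P+\beta\log(1-P),\qquad\varphi(P,Q)=\psi(P,Q)+r(P)+r(Q).$$

On $[\log P_-,\log P_+]$, the second derivative of $\log(1-e^\zeta)$ is negative and bounded away from zero. We can therefore choose $\beta$ so negative that, on $[P_-,P_+]^2$, $\varphi$ is convex in each of $\log P$ and $\log Q$ separately.

Next choose $\alpha$ so that $\varphi(P_-,P_-)=\varphi(P_+,P_+)$, and call this value $\varphi_0$. This choice does not affect the convexity. Put $\Delta=\varphi(P_-,P_+)-\varphi_0$. Strict concavity of $\chi$ gives

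$$2\Delta=2\psi(P_-,P_+)-\psi(P_-,P_-)-\psi(P_+,P_+)>0.$$

Let $t(P)$ be $\log(P/P_-)/\log(P_+/P_-)$, truncated to $[0,1]$, and set

$$\pi(P,Q)=t(P)(1-t(Q))+t(Q)(1-t(P)).$$

Applying convexity in each variable in turn gives

$$\varphi(P,Q)\le\varphi_0+\Delta\,\pi(P,Q)\qquad\text{on }[P_-,P_+]^2, \tag{15}$$

with equality at the four corners.

**Lemma 4.** *For every $\eta>0$ and all sufficiently large $W$, all $x,x'\in(0,1)^d$ satisfy*

$$WF(x)+WF(x')+\varphi(x_1,x_1')\le C_W+\Delta\,\pi(x_1,x_1')+\eta,$$

*where $C_W=2WF^*+\varphi_0$.*

PROOF. Consider the continuous function

$$D_W(x,x')=W\big(F(x)+F(x')-2F^*\big)+\varphi(x_1,x_1')-\varphi_0-\Delta\pi(x_1,x_1').$$

It is non-increasing in $W$. Once $Wa_1+\alpha>0$ and $Wb+\beta>0$, it tends to $-\infty$ at the boundary, because $\log R\le0$ and $\psi\le0$. The sets $\{D_W\ge\eta\}$ are then compact and nested.

Their intersection lies in $\mathcal M\times\mathcal M$, where $D_W\le0$ by (15). So the intersection is empty, and by compactness the sets are empty for large $W$. □

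### C.4 The Reduction

Set $\eta=\Delta/200$. Fix $W$ as in Lemma 4, large enough that $WF(x)+r(x_1)$ has positive coefficients on all the terms $\log R(x)$, $\log x_k$ and $\log(1-x_k)$.

Multiply these coefficients by a positive integer $\Lambda$ and round them up. Call the resulting function $\hat F$. All the logarithms are non-positive, so

$$\hat F(x)\le\Lambda\big(WF(x)+r(x_1)\big).$$

At $x^-$ and $x^+$, the difference between the two sides is bounded independently of $\Lambda$. Fix $\Lambda$ so that it is at most $\Lambda\eta/2$. All these constants depend only on $\sigma$.

Take a MAX-CUT instance with $m$ edges, possibly parallel, and no isolated vertices. Let $\mathrm{MC}\ge m/2$ be its maximum cut size. Build a network as follows.

- For each vertex $v$, create $d$ variable nodes with probabilities $x^v$. Attach probes and sessions that contribute $\deg(v)\hat F(x^v)$.
- For each edge $uv$, add a coupler with $\Lambda$ sessions between the first variable nodes of $u$ and $v$.

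This network obeys the restrictions of Theorem 3. It has $\kappa m$ sessions for a constant $\kappa$. Apart from the known terms $-n\log n$, its optimal total utility is

$$J=\max_x\sum_{uv}\Big(\hat F(x^u)+\hat F(x^v)+\Lambda\psi(x_1^u,x_1^v)\Big).$$

The sum $\sum_{uv}\pi(x_1^u,x_1^v)$ is the expected size of the cut that selects each vertex $v$ independently with probability $t(x_1^v)$. It is therefore at most $\mathrm{MC}$, and Lemma 4 bounds $J$ from above. Assigning $x^-$ and $x^+$ to the two sides of a maximum cut bounds $J$ from below. Together these give

$$\big|J/\Lambda-mC_W-\Delta\,\mathrm{MC}\big|\le\eta m.$$

Take $\varepsilon=\Lambda\Delta/(200\kappa)$. An estimate of $U^*$ within $\varepsilon$ gives $J$ within $\kappa m\varepsilon$. It therefore gives $\mathrm{MC}$ within $m/100\le\mathrm{MC}/50$. Using fixed rational approximations to $C_W$ and $\Delta$ adds an arbitrarily small multiple of $m$ to this error.

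Approximating the maximum cut value within any fixed factor below $17/16$ is NP-hard [15]. Since $51/49<17/16$, Theorem 3 follows. □

### C.5 Proof of Theorem 4

Part (b) follows from Theorem 3.

For (a), $\sigma_0$ is bounded below by a constant, and each $R_l$ is a product or a polynomial of bounded size. The iterates of Theorem 2 have polynomially bounded coordinates. Each step, including the projection, can therefore be computed to inverse-polynomial accuracy in polynomial time.

Such errors add only inverse-polynomial terms to (12). This includes a wrong choice of $\lambda_l$ when $|g_l|$ is tiny, which changes the supergradient inequality by at most $n_l|g_l|$. Run the algorithm with accuracy $\varepsilon/2$. Then round the attempt probabilities and session rates down so that the result stays feasible. □

## D. PROOFS OF THEOREM 5 AND COROLLARY 6

In $A_T$, an index outside $T$ duplicates row and column $0$. Deleting duplicates does not change the number of positive eigenvalues, so we use only the indices $\{0\}\cup T$.

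**Part (a).** Suppose the tolerated sets form a matroid. Let $\nu=|T|-\operatorname{rank}(T)$.

- If $\nu=0$, then $A_T=\mathbf1\mathbf1^\top$.
- If $\nu=1$, then $T$ contains a unique circuit, and $T\setminus\{j,k\}$ is independent exactly when $\{j,k\}$ meets it. So $A_T=\mathbf1\mathbf1^\top-vv^\top$, where $v$ indicates the indices outside the circuit.
- If $\nu=2$, then $T\setminus\{j,k\}$ is independent exactly when $\{j,k\}$ is a basis of the dual of the matroid restricted to $T$. This dual has rank two. Let $v_1,\dots,v_r$ indicate the parallel classes of its non-loops, and put $v=\sum_iv_i$. Then $A_T=vv^\top-\sum_iv_iv_i^\top$.
- If $\nu\ge3$, then $A_T=0$.

In each case $A_T$ has at most one positive eigenvalue.

For the converse we use the local exchange criterion [16, Theorem 39.1]. A nonempty family closed under subsets is a matroid if, for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$, some element of $J\setminus I$ can be added to $I$ within the family.

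For a non-matroid, there are thus a set $X$ and distinct $a,b,c\notin X$ with the following property. The sets $X\cup\{a\}$ and $X\cup\{b,c\}$ are tolerated, while $X\cup\{a,b\}$ and $X\cup\{a,c\}$ are not. Take $T=X\cup\{a,b,c\}$ and $v=e_b+e_c-2e_0$. Then

$$e_a^\top A_Te_a=1,\qquad e_a^\top A_Tv=0,\qquad v^\top A_Tv=2.$$

So $A_T$ is positive definite on a plane, and the law fails.

**Part (b).** Let $n=|T|$. The case $n=0$ is trivial, and for $n=1$ the determinant is $q_0(q_1-q_0)\le0$.

For $n\ge2$, the vectors supported on $T$ with zero sum are eigenvectors with eigenvalue $q_{n-1}-q_{n-2}\le0$. Their orthogonal complement has the basis $e_0,\ \mathbf1_T/n$. In this basis the form has matrix

$$\begin{pmatrix}q_n&q_{n-1}\\q_{n-1}&\big(q_{n-1}+(n-1)q_{n-2}\big)/n\end{pmatrix}.$$

Its diagonal is non-negative. It therefore has at most one positive eigenvalue exactly when its determinant is non-positive, which is (9).

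**Part (c).** Let $X=Y/\theta-N_0$ and $\mu_k=\mathbb E I_k$, and put $\mu_0=0$. Define

$$\Phi_T(x)=\Pr\Big\{X-\sum_{k\in T}I_k\ge x\Big\},$$

so that $\sigma(T)=\Phi_T(0)$. Convolution preserves log-concavity [17], so each $\Phi_T$ is log-concave. Each is positive near $0$, and hence continuous there.

Adding a small independent Gaussian to $X$ makes these functions smooth and keeps them log-concave. The test is preserved under limits of laws, so we may assume smoothness.

For $k\in T$,

$$\Phi_T(x)=\int_0^\infty\Phi_{T\setminus\{k\}}(x+s)\,\mu_k^{-1}e^{-s/\mu_k}\,ds.$$

Differentiating gives $\Phi_{T\setminus\{k\}}=(1-\mu_k\partial)\Phi_T$, where $\partial=d/dx$. Define

$$B_{jk}=\big[(1-\mu_j\partial)(1-\mu_k\partial)\Phi_T\big](0),\qquad j,k\in\{0\}\cup T.$$

Then $B$ agrees with $A_T$ off the diagonal and at $(0,0)$. For $k\in T$,

$$B_{kk}-(A_T)_{kk}=-\mu_k\Phi'_{T\setminus\{k\}}(0)\ge0.$$

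So $B-A_T$ is positive semidefinite.

For a vector $v$, put $\alpha=\sum_jv_j$ and $\beta=\sum_j\mu_jv_j$. Then

$$v^\top Bv=\Phi_T(0)\alpha^2-2\Phi_T'(0)\alpha\beta+\Phi_T''(0)\beta^2.$$

Log-concavity gives $\Phi_T\Phi_T''\le(\Phi_T')^2$, so this form in $(\alpha,\beta)$ is not positive definite. Hence $B$ has at most one positive eigenvalue, and so does $A_T$.

**Part (d).** Let $\bar\mu$ be the mean signal power per antenna, and let $\mu_k$ be the corresponding power of interferer $k$. Gao, Smith and Clark [19] proved that the probability that the MMSE output SINR exceeds $\theta$ is the sum of the coefficients of $u^0,\dots,u^{M-1}$ in

$$e^{(u-1)\theta N_0/\bar\mu}\prod_{k\in T}(1-\beta_k+\beta_ku),\qquad\beta_k=\frac{\theta\mu_k}{\bar\mu+\theta\mu_k}.$$

Equivalently,

$$\sigma(T)=\Pr\Big\{Z+\sum_{k\in T}B_k\le M-1\Big\},$$

where $Z$ is Poisson with mean $\theta N_0/\bar\mu$, each $B_k$ is Bernoulli with mean $\beta_k$, and all are independent.

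Put $q_n=\Pr\{Z\le M-1-n\}$. The Poisson distribution function is a log-concave sequence, so the symmetric law $q$ passes by (b). Interferer $k$ is active and has $B_k=1$ with probability $\beta_kP_k$. Hence

$$R_\sigma(P)=R_q(\beta_1P_1,\dots,\beta_dP_d).$$

Thus $f_\sigma$ is a translate of the concave function $f_q$, and $\sigma$ passes by Theorem 1. □

**Corollary 6.** Give every link the gain $\theta(N_0+5/2)$, so that it tolerates total interference up to $5/2$. Interferers of gain $3$ produce the collision law. Three interferers of gains $2,1,1$ produce a law whose maximal tolerated sets are $\{1\}$ and $\{2,3\}$. These have different sizes, so the law is not a matroid and fails the test.

Use these gains in the network of Appendix C.4, with gain zero between non-neighbors. The only link that also serves as an interference edge is the second hop $(v,w)$ of a coupler. This causes no conflict, because $w$ never transmits. The link rates are exactly those used in the reduction, and the corollary follows. □
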